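\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\quito}{\textsf{QuITO~v.2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title[Termination laws for mesh refinement]{When Does a Saturated Cost Certify a Mesh? Sharp Termination Laws for Bang-Bang Optimal Control}
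\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines the accuracy attained by a mesh refinement loop that stops when consecutive optimal costs agree to a relative tolerance $\eps$. We treat nonlinear control-affine problems whose solution is a regular bang-bang control with $k$ switches, transcribed by shooting with exact integration and refined by the linear schedule of \quito. For almost every position of the coarse nodes relative to the switching times, the loop either stalls at an iteration independent of $\eps$, or stops with optimality gap $\eps^{2/3+o(1)}$. For one switch we identify the limit law of the stopping index. If $r$ consecutive agreements are demanded then, for generic problems and barring a stall, the gap is either $\eps^{2r/(2r+1)+o(1)}$ or $O(\eps)$. With $k+1$ agreements the second case holds almost surely, and $k$ agreements do not suffice in general. Repeated bisection stalls almost surely, however many agreements are demanded.
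\end{abstract}

\maketitle

\section{Introduction}

A direct method replaces an optimal control problem (OCP) by a nonlinear program on a time grid, and a practical solver repeats this on finer grids until some test is met. In collocation methods the test usually involves an estimate of the error in the dynamics; see \cite{AHR19,MHR20} for schemes tailored to discontinuous controls. In a shooting method with an accurate integrator that error is negligible, and it is natural to monitor the optimal cost instead. Adaptive control parameterization \cite{SSBM05} proceeds in this way, and so does the algorithm \quito{} of Ganguly, D'Silva and Chatterjee \cite{GDC24}.

The latter algorithm has an unusual feature. Having located the change points of the control, at its $j$th iteration it divides each nearby coarse cell into $\lambda j+1$ equal parts, where $\lambda$ is a fixed positive integer. It stops when the optimal costs satisfy
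\begin{equation}\label{eq:test}
|J_j-J_{j-1}|<\eps\,|J_{j-1}|.
\end{equation}
Consecutive numbers $\lambda j+1$ are coprime, so consecutive grids share none of their new nodes. The costs therefore oscillate, and two of them may agree by accident. We ask: \emph{how far from optimal is the cost when \eqref{eq:test} first holds, and how many consecutive agreements make it accurate to order $\eps$?}

The error analysis of discretized bang-bang problems \cite{Vel05,ABGL12,AFS18} supplies upper bounds. These cannot settle the question, because \eqref{eq:test} involves the difference of two errors. The oscillation disappears if the nodes are themselves optimized, since a bang-bang control is then represented exactly \cite{AHR19,Grid26}. The closest antecedent known to us is in automatic quadrature, where Lyness and Kaganove \cite{LK76} assessed spurious termination statistically over families of integrands. We borrow their device of randomizing the position of the irregularity. We know of no earlier termination law for \eqref{eq:test}.

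\subsection*{Our contributions}
Let $k$ be the number of switches, and let $\theta\in\R^k/\Z^k$ record their positions within the coarse cells.
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item (The exact leading error.) If cells of length $h$ are divided into $n$ parts, the optimality gap is $(h/n)^2\Phi(n\theta)+O((h/n)^3)$ for an explicit periodic, piecewise quadratic function $\Phi$ (Proposition \ref{prop:value}).
\item (One agreement.) Either two consecutive costs coincide exactly, an event whose probability we compute as $h\to0$, or for almost every $\theta$ the gap at termination is $\eps^{2/3+o(1)}$. This holds for every regular problem and every $k$ (Theorem \ref{thm:one}). For $k=1$ the rescaled stopping index converges in law (Theorem \ref{thm:law}).
\item (Repeated agreement.) For generic problems we find the exponent for every number $r$ of agreements. Barring exact coincidences, $r=k+1$ yields a gap $O(\eps)$, and no smaller number does so in general (Theorem \ref{thm:many}).
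\item (Other schedules.) Under the rule $n\mapsto2n$ the gap at termination almost surely does not tend to zero with $\eps$. Under $n\mapsto2n+1$, barring exact coincidences, one agreement yields a gap $O(\eps)$ in probability (Theorem \ref{thm:geom}).
\end{enumerate}

\subsection*{Organization}
We formulate the problem in \S\ref{sec:problem} and collect three arithmetic tools in \S\ref{sec:background}. The results, their proofs and an illustration occupy \S\ref{sec:main}. Their scope is discussed in \S\ref{sec:discussion}.

\subsection*{Notation}
We write $\T^k=\R^k/\Z^k$ and $\PP$ for its uniform probability measure. The Euclidean norm is $|x|$, and $\|x\|$ is the distance from $x$ to the integer lattice. The fractional part $\{\cdot\}$ acts coordinatewise, and $B(t)=\{t\}(1-\{t\})$. Positive constants $c,C$ may change from line to line, but never depend on $j$ or $\eps$. We write $a\asymp b$ for $cb\le a\le Cb$.

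\section{Problem Statement}\label{sec:problem}

Consider the OCP
\begin{equation}\label{eq:ocp}
\begin{aligned}
&\underset{u(\cdot)}{\text{minimize}}&&V(u)=c_F(x(T))\\
&\text{subject to}&&\dot x=f(x)+G(x)u,\quad x(0)=\bar x,\quad u(t)\in[-1,1]^m.
\end{aligned}
\end{equation}
Time dependence and control-affine running costs are accommodated by additional states. For a control $u$ with state $x_u$ and adjoint $p_u$, the switching function $\sigma_u=G(x_u)^\top p_u$ represents the derivative of the cost: $DV(u)v=\int_0^T\ip{\sigma_u}{v}\,dt$. We assume throughout that the problem is \emph{regular} in the following sense.
\begin{enumerate}[label=(\ref{eq:ocp}-\alph*),leftmargin=*]
\item The data are smooth, and $f$ and $G$ grow at most linearly.
\item There is a unique minimizer $u^*$, and $J^*=V(u^*)\neq0$.
\item The components of $\sigma_{u^*}$ vanish only at times $0<\tau_1<\dots<\tau_k<T$, where $k\ge1$. Exactly one component vanishes at $\tau_a$, and its derivative there has absolute value $w_a>0$.
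\item Let $u^\zeta$ be obtained from $u^*$ by moving its switching times to $\zeta\in\R^k$. The Hessian $H$ of $\zeta\mapsto V(u^\zeta)$ at $\tau$ is positive definite.
\end{enumerate}
The last two items are the usual second order sufficient conditions for bang-bang controls \cite{ASZ02,OM12}.

Fix disjoint closed intervals in $]0,T[$ centered at the $\tau_a$, called \emph{windows}. They stand for the output of a successful localization step. Fix a coarse step $h>0$, an \emph{offset} $\theta\in\T^k$, and a \emph{schedule} of integers $1=n_0<n_1<\cdots$. Except in \S\ref{sec:geom}, the schedule is that of \cite{GDC24}:
\[
n_j=\lambda j+1.
\]
The $j$th grid has cells of length at most $2h$, and its nodes in the $a$th window are the points of
\begin{equation}\label{eq:nodes}
\tau_a+\delta_j(\Z-n_j\theta_a),\qquad\delta_j=h/n_j.
\end{equation}
In other words, the coarse nodes there are $\tau_a+h(\Z-\theta_a)$, and each coarse cell is divided into $n_j$ equal parts. Let $J_j$ be the minimum of $V$ over admissible controls that are constant on the cells of this grid. It is the value of the multiple shooting program of \cite{GDC24} with exact integration.

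We say that \emph{test $j$ passes} if \eqref{eq:test} holds. Given $r\ge1$, define the stopping index and the terminal gap by
\[
j_\eps=\min\{j\ge r:\text{tests }j-r+1,\dots,j\text{ all pass}\},\qquad e_\eps=J_{j_\eps}-J^*.
\]
The rule of \cite{GDC24}, without its cap on the number of iterations, is the case $r=1$. The \emph{stall set} is
\[
\cS_r=\{\theta:J_{j-r}=\dots=J_j\text{ for some }j\ge r\}.
\]
For small $h$ the costs $J_j$ are nonzero. Then, as $\eps\downarrow0$, the index $j_\eps$ is eventually constant on $\cS_r$ and increases to infinity off $\cS_r$.

\begin{remark}
On a uniform coarse grid $\theta=\tau/h$ modulo $\Z^k$. A small smooth change of time that is a translation on each window moves the switching times independently. Statements about almost every offset may thus be read as statements about almost every member of such a family of problems, on a fixed uniform coarse grid.
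\end{remark}

\begin{remark}\label{rem:realize}
Every pair $(H,w)$ with $H$ positive definite and $w_a>0$ occurs. Take a smooth scalar function $\sigma$ that vanishes only at the $\tau_a$ and is affine with slope $\pm w_a$ on the $a$th window, and put $u^*=-\sgn\sigma$. Let $0\le\chi_a\le1$ be smooth, supported in that window, and equal to $1$ near $\tau_a$. Put $z_a=\pm\frac12\int\chi_a(u-u^*)$, with the sign for which $z=\zeta-\tau$ when $u=u^\zeta$ and $\zeta$ is near $\tau$. Since $\int\sigma(u-u^*)\ge\sum_aw_az_a^2$, the cost
\[
1+\int_0^T\sigma(u-u^*)\,dt-\sum_aw_az_a^2+\tfrac12\ip{Hz}{z}
\]
defines a regular problem with the prescribed $(H,w)$.
\end{remark}

\section{Mathematical background on lattice points}\label{sec:background}

We employ two published results. The first is Khinchin's flatness theorem, and the second is the equidistribution of expanding horocycles.

\begin{theorem}[see \cite{KL88}]\label{thm:flat}
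For each $d$ there is a constant $\omega_d$ with the following property. If a convex body in $\R^d$ contains no integer point, then some nonzero linear form with integer coefficients varies by at most $\omega_d$ on it.
\end{theorem}

\begin{theorem}[see \cite{EM93} and {\cite[\S5]{MS10}}]\label{thm:horo}
Let $\Gamma$ have finite index in $\mathrm{SL}_2(\Z)$, and let $\theta$ be a random variable with a density on $[0,1]$. As $s\downarrow0$, the pair
\[
\Bigl(\theta,\ \Gamma\begin{pmatrix}s&-\theta/s\\0&1/s\end{pmatrix}\Bigr)
\]
converges in law to $(\theta,\Gamma\mathsf g)$, where $\Gamma\mathsf g$ is independent of $\theta$ and is distributed by the invariant probability measure on $\Gamma\backslash\mathrm{SL}_2(\R)$.
\end{theorem}

The third tool is a second moment estimate in the manner of Schmidt \cite{Sch64}. We need it on small cubes and for arbitrary targets, so we include a proof.

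\begin{lemma}\label{lem:moving}
Let $r\ge2$, $C_0\ge1$, and $N^{-1/2}\le\rho\le1/2$. Let $\mathcal N$ be a set of at least $N/C_0$ integers in $[N,2N]$, let $\gamma_n\in\R^r$ for $n\in\mathcal N$, and let $U\subset\R^r$ be a coordinate cube of side $\rho$. The proportion of $\theta\in U$ such that $\|n\theta-\gamma_n\|>\sqrt r\rho$ for all $n\in\mathcal N$ is at most
\[
C\bigl(\rho^{-1}N^{-1/2}+\rho^{-r}N^{-1}\log N\bigr),
\]
where $C$ depends only on $r$ and $C_0$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Let $b$ be a smooth even probability density, supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put $b_\rho=\rho^{-1}b(\cdot/\rho)$, and let $\chi$ be its $1$-periodization. Give $\theta$ independent coordinates with density $b_\rho$ about the center of $U$, and put $X_n=\prod_a\chi(n\theta_a-\gamma_{n,a})$. Expanding $\chi$ in a Fourier series gives $\EE X_n=1+O(1/(\rho N))$ and $\EE X_nX_{n'}\le(1+D_{n,n'})^r$, where
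\[
D_{n,n'}=C\sum_{v\in\Lambda\setminus\{0\}}(1+\rho|v|)^{-4},\qquad\Lambda=\{(l,l',nl+n'l'):l,l'\in\Z\}.
\]

The planar lattice $\Lambda$ has covolume $\asymp N$, so its shortest vector has length $L$ with $1\le L\le C\sqrt N$. Split $\Lambda$ into lines parallel to that vector; they are at least $c\sqrt N$ apart. The line through the origin contributes at most $C/(\rho L)$ to the sum. The others contribute at most $C(\rho\sqrt N)^{-2}(1+1/(\rho L))$ altogether. Hence $D_{n,n'}\le C/(\rho L)$.

Suppose that $L\le\ell\le C\sqrt N$. The shortest vector then satisfies $0<|l|\le C|l'|$ and $|l'|\le\ell$. Given $l,l',n$, there are at most $3\ell/|l'|$ possible values of $n'$. So at most $CN\ell^2$ pairs $(n,n')$ have $L\le\ell$. Summing over dyadic $\ell$, we obtain
\[
\operatorname{Var}\sum_nX_n\le C\sum_{n,n'}\Bigl(D_{n,n'}+D_{n,n'}^r+\frac1{\rho N}\Bigr)\le C\bigl(\rho^{-1}N^{3/2}+\rho^{-r}N\log N\bigr).
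\]
The sum $\sum_nX_n$ has mean $\asymp N$ and vanishes on the set in question. The density of $\theta$ is at least $c\rho^{-r}$ on $U$, so Chebyshev's inequality completes the proof.
\end{proof}

\section{Main results}\label{sec:main}

We compute the discrete value in \S\ref{sec:value}. One agreement is treated in \S\ref{sec:one}, repeated agreement in \S\ref{sec:many}, and geometric schedules in \S\ref{sec:geom}.

\subsection{The discrete value}\label{sec:value}
Put $\cB(y)=\sum_aw_aB(y_a)$ and define
\begin{equation}\label{eq:Phi}
\Phi(x)=\min_{y\in\R^k}\Bigl(\tfrac12\ip{H(x-y)}{x-y}+\cB(y)\Bigr).
\end{equation}
The first term is the price of displacing the switches, and the second is the price of smearing them over a cell. The function $\Phi$ is even and $\Z^k$-periodic. Let $\cD(x)$ be the set of vectors $H(x-y)$ with $y$ a minimizer in \eqref{eq:Phi}. The point $y=0$ is a minimizer exactly when $x$ belongs to
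\[
\cL=\bigl\{x:\ip{Hx}{y}\le\tfrac12\ip{Hy}{y}+\cB(y)\text{ for all }y\in\R^k\bigr\}.
\]
Since $\frac12\ip{Hy}{y}+\cB(y)\ge c|y|$, this closed convex set is a neighborhood of $0$. It lies in the Voronoi cell of $\Z^k$ for the metric $H$, so $0<\vol\cL\le1$.

\begin{proposition}\label{prop:value}
There exist $h_0>0$ and functions $F_\delta$ on $\T^k$, for $0\le\delta\le h_0$, with $F_0=\Phi$, such that for $h\le h_0$ and every schedule
\begin{equation}\label{eq:value}
J_j=J^*+\delta_j^2F_{\delta_j}(n_j\theta).
\end{equation}
The following hold with constants independent of $\delta$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $c\|x\|^2\le F_\delta(x)\le C$ and $|F_\delta(x)-\Phi(x)|\le C\delta$.
\item $F_\delta$ is $C$-Lipschitz, and $F_\delta(x)-C|x|^2$ is concave. If $(x',\delta)\to(x,0)$ along points at which $F_\delta$ is differentiable, then every limit point of $\nabla F_\delta(x')$ belongs to $\cD(x)$.
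\item For each $\kappa\in\,]0,1[$ there is $\bar\delta>0$ such that $J_j=V(u^{\tau-\delta_jx})$ whenever $\delta_j\le\bar\delta$ and $n_j\theta$ has a representative $x\in\kappa\cL$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u$ be a discrete minimizer. Comparison with the cell averages of $u^*$ shows that $V(u)\to J^*$ as $h\to0$, uniformly over the grids. The state and the adjoint depend continuously, in the uniform norm, on the control in the weak-$*$ topology. By uniqueness of $u^*$, the triple $(x_u,p_u,\sigma_u)$ therefore converges uniformly to that of $u^*$.

On each cell, $u_i$ is minus the sign of the mean of $\sigma_{u,i}$ whenever that mean is nonzero. So $u$ differs from $u^*$ only near the $\tau_a$, and only in the component $i$ that switches there. The derivative $\dot\sigma_{u,i}$ is the pairing of $p_u$ with the Lie bracket of $f+\sum_{l\ne i}u_lG_l$ and $G_i$, where the $G_l$ are the columns of $G$. It does not involve $u_i$, so near $\tau_a$ it is close to $\dot\sigma_{u^*,i}(\tau_a)$. The cell means are thus strictly monotone there, and at most one of them vanishes. It follows that $u$ is the cell average of some $u^\zeta$, where $\zeta\to\tau$ as $h\to0$.

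For $\beta\in[0,1]^k$ and small $d_a\ge0$, let $u^{\zeta,\beta,d}$ be obtained by replacing $u^\zeta$ with its mean on each interval $[\zeta_a-\beta_ad_a,\zeta_a+(1-\beta_a)d_a]$. Its cost is smooth in $(\zeta,\beta,d)$, being given by a composition of flows. Make the replacements one at a time. The $a$th adds a function $v$ of mean zero to the current control $\tilde u$, and the primitive of $v$ is a tent of area $d_a^2\beta_a(1-\beta_a)$. Integrating by parts in $V(\tilde u+v)-V(\tilde u)=\int_0^1\int_0^T\ip{\sigma_{\tilde u+sv}}{v}\,dt\,ds$, we obtain
\begin{equation}\label{eq:smear}
V(u^{\zeta,\beta,d})=V(u^\zeta)+\sum_ad_a^2\beta_a(1-\beta_a)W_a(\zeta,\beta,d),\qquad W_a(\tau,\beta,0)=w_a.
\end{equation}
The functions $W_a$ are smooth by Hadamard's lemma.

Near $\zeta=\tau$ the right-hand side is at least $J^*+c|\zeta-\tau|^2$, while the choice $\zeta=\tau$ costs at most $J^*+C\delta_j^2$. So minimizers satisfy $|\zeta-\tau|\le(R-1)\delta_j$ for a fixed large $R$. For small $h$ the relevant cells then lie in the windows and have length $\delta_j$.

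Write $\zeta=\tau-\delta(x-y)$, with $\delta=\delta_j$ and $x=n_j\theta$. By \eqref{eq:nodes} we have $\beta=\{y\}$. Thus \eqref{eq:value} holds with
\[
F_\delta(x)=\min_{|x-y|\le R}E_\delta(x,y),\qquad E_\delta(x,y)=\delta^{-2}\bigl(V(u^{\zeta,\{y\},(\delta,\dots,\delta)})-J^*\bigr).
\]
The function $E$ is continuous. By \eqref{eq:smear} and Taylor's formula it is smooth in $(x,y,\delta)$, up to $\delta=0$, when $y$ ranges over a closed lattice cube, and $E_0$ is the objective in \eqref{eq:Phi}. In particular $E_\delta-E_0$ is $O(\delta)$ in the Lipschitz norm.

Now (i) follows from this and from $E_\delta\ge c(|x-y|^2+\|y\|^2)$. For (ii), observe that $F_\delta$ is locally a minimum of functions of $x$ that are bounded in $C^2$. At a point of differentiability its gradient is $\nabla_xE_\delta$ at a minimizer, and limits of minimizers minimize $E_0$. Finally, for $x\in\kappa\cL$,
\[
E_0(x,y)-E_0(x,0)\ge(1-\kappa)\bigl(\tfrac12\ip{Hy}{y}+\cB(y)\bigr)\ge c(1-\kappa)|y|.
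\]
So $y=0$ minimizes $E_\delta(x,\cdot)$ for small $\delta$, which is (iii).
\end{proof}

From now on $h\le h_0$, and $h_0$ is so small that $|J_j-J^*|\le|J^*|/2$.

We next describe the pieces of $\Phi$. For $p\in\frac12\Z^k$ let $A(p)=\{a:p_a\notin\Z\}$. Let $D_p$ be the diagonal matrix with entries $1/(2w_a)$ for $a\in A(p)$ and $0$ otherwise. When $K_p=H^{-1}-D_p$ is invertible, put
\[
Q_p(x)=\tfrac12\ip{K_p^{-1}(x-p)}{x-p}+\tfrac14\sum_{a\in A(p)}w_a.
\]
Call $\alpha\in\T^k$ \emph{separating} if none of its coordinates is zero and $\sum_a\pm w_aB(\alpha_a)\neq0$ for every choice of signs. Almost every $\alpha$ is separating.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Outside a closed null set, $\Phi$ coincides locally with one of the $Q_p$, and only finitely many $p$ occur on a bounded set. If all the $K_p$ are invertible, then for every $x$ and $g\in\cD(x)$ there is $p$ with $\Phi(x)=Q_p(x)$ and $g=\nabla Q_p(x)$.
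\item If $\alpha$ is separating and $\Phi(x)=\Phi(x-\alpha)$, then $\cD(x)\cap\cD(x-\alpha)=\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be a minimizer in \eqref{eq:Phi} and $g=H(x-y)$. Stationarity gives
\begin{equation}\label{eq:stat}
g_a=w_a(1-2\{y_a\})\qquad\text{whenever }y_a\notin\Z.
\end{equation}
Put $p_a=\lfloor y_a\rfloor+\frac12$ for these indices, and $p_a=y_a$ for the others. Then $y-p=-D_pg$, so $x-p=K_pg$, and $|x-p|\le C$. If $K_p$ is singular, this confines $x$ to a proper affine subspace. Otherwise substitution gives $\Phi(x)=Q_p(x)$ and $g=\nabla Q_p(x)$. The polynomials $Q_p$ are distinct, because $p$ is the only critical point of $Q_p$. Remove the subspaces just mentioned and the sets on which two of the locally relevant $Q_p$ agree. Assertion (i) now follows from the continuity of $\Phi$.

A common element of $\cD(x)$ and $\cD(x-\alpha)$ would come from minimizers $y$ and $y'=y-\alpha$ with $\cB(y)=\cB(y')$. As $\alpha_a\notin\Z$, the numbers $y_a$ and $y'_a$ cannot both be integers. By \eqref{eq:stat} they cannot both be nonintegers. Hence $B(y_a)-B(y'_a)=\pm B(\alpha_a)$ for every $a$, and $\alpha$ is not separating.
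\end{proof}

\subsection{One agreement}\label{sec:one}

\begin{theorem}\label{thm:one}
Consider any regular problem \eqref{eq:ocp}, and let $r=1$. For almost every $\theta\notin\cS_1$,
\[
j_\eps=\eps^{-1/3+o(1)}\qquad\text{and}\qquad e_\eps=\eps^{2/3+o(1)}\qquad\text{as }\eps\downarrow0.
\]
These orders are exact in probability:
\[
\lim_{K\to\infty}\ \limsup_{\eps\downarrow0}\ \PP\bigl(\theta\notin\cS_1,\ \eps^{-2/3}e_\eps\notin[K^{-1},K]\bigr)=0,
\]
and the same holds with $\eps^{1/3}j_\eps$ in place of $\eps^{-2/3}e_\eps$.
\end{theorem}

\begin{remark}
The difference $J_j-J_{j-1}$ typically has size $j^{-2}$, which reaches $\eps$ only when $j\asymp\eps^{-1/2}$. The loop stops much earlier because test $j$ passes by accident with probability about $\eps j^2$. These probabilities add up to one when $j\asymp\eps^{-1/3}$.
\end{remark}

We begin with observations valid for every $r$. Write $\alpha=\lambda\theta$, so that $n_{j-i}\theta=n_j\theta-i\alpha$. For $1\le i\le r$, Proposition \ref{prop:value} gives
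\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_{j,i}(\theta):=\frac{J_j-J_{j-i}}{\delta_j^2}&=F_{\delta_j}(n_j\theta)-\frac{n_j^2}{n_{j-i}^2}F_{\delta_{j-i}}(n_{j-i}\theta)\\
&=\Phi(n_j\theta)-\Phi(n_j\theta-i\alpha)+O(1/j).
\end{aligned}
\end{equation}
Accidental agreements thus occur when $n_j\theta$ is near the set
\[
Z_r(\alpha)=\{x\in\T^k:\Phi(x)=\Phi(x-\alpha)=\dots=\Phi(x-r\alpha)\}.
\]
More precisely, for $j\ge r$,
\begin{align}
j_\eps=j\quad&\Longrightarrow\quad\max_i|\Psi_{j,i}|\le C\eps j^2,\label{eq:nec}\\
\dist(n_j\theta,Z_r(\alpha))+1/j\le c\,\eps j^2\quad&\Longrightarrow\quad j_\eps\le j.\label{eq:suf}
\end{align}
Since $\Phi(x)+\Phi(x-\alpha)\ge c\|\alpha\|^2$, two nearly equal consecutive values of $\Phi$ are both bounded away from zero. For fixed $\theta$ with $\alpha\neq0$, \eqref{eq:Psi} and \eqref{eq:nec} therefore give
\begin{equation}\label{eq:gap}
j_\eps\to\infty\ \text{ and }\ \eps j_\eps^2\to0\quad\Longrightarrow\quad e_\eps\asymp j_\eps^{-2}.
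\end{equation}

\begin{lemma}\label{lem:anti}
Let $\Theta$ be a compact set of offsets for which $\lambda\theta$ is separating. There are $j_0$ and $C$, independent of $h$, such that
\[
\PP(\theta\in\Theta,\ |\Psi_{j,1}|\le\eta)\le C\eta\qquad\text{for all }j\ge j_0\text{ and }\eta\ge0.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{j,1}$. There are $c_0>0$ and $j_0$ such that, for $j\ge j_0$, we have $|\nabla\Psi|\ge c_0n_j$ almost everywhere on $\Theta\cap\{|\Psi|\le c_0\}$. Otherwise a convergent sequence of counterexamples would, by Proposition \ref{prop:value}(ii), contradict Lemma \ref{lem:pieces}(ii).

The distributional Laplacian of $F_\delta$ is bounded above and has integral zero on $\T^k$, so it is a measure of bounded total variation. By \eqref{eq:Psi}, the total variation of $\Delta\Psi$ is at most $Cn_j^2$. With $\Psi^\eta=\max(-\eta,\min(\Psi,\eta))$ we get
\[
\int_{\{|\Psi|\le\eta\}}|\nabla\Psi|^2=\int_{\T^k}\ip{\nabla\Psi^\eta}{\nabla\Psi}=-\int_{\T^k}\Psi^\eta\,\Delta\Psi\le C\eta n_j^2.
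\]
This proves the bound for $\eta\le c_0$, and it is trivial for larger $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By \eqref{eq:nec}, for each $\Theta$ as in Lemma \ref{lem:anti},
\begin{equation}\label{eq:early}
\PP(\theta\in\Theta,\ j_0\le j_\eps\le N)\le C\eps N^3.
\end{equation}

For the opposite bound we use a symmetry, which provides a flat piece of $Z_1(\alpha)$. Represent $\theta$ in $[0,1]^k$. By Lemma \ref{lem:pieces}(i), countably many closed cubes $\Theta'$ with the following property cover almost every offset. There are $p$ and $c_1>0$ such that, for all $\theta\in\Theta'$, we have $\alpha/2\ne p$ and $\Phi=Q_p$ within distance $c_1$ of $\alpha/2$. Since $\Phi$ is even, for $|y|\le c_1$,
\[
\Phi(\tfrac\alpha2+y)-\Phi(\tfrac\alpha2+y-\alpha)=Q_p(\tfrac\alpha2+y)-Q_p(\tfrac\alpha2-y)=2\ip{\nabla Q_p(\tfrac\alpha2)}{y}.
\]
So $Z_1(\alpha)$ contains the disc of radius $c_1$ centered at $\alpha/2$ and normal to a unit vector $\nu(\theta)$, which is Lipschitz on $\Theta'$.

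Let $N$ be large and $1/N\le\rho\le\min(c_1,1)$. Suppose that $\dist(n_j\theta,Z_1(\alpha))>\rho$ for all $j\in[N,2N]$. Then the convex body
\[
\bigl\{(t,z)\in[N,2N]\times\R^k:\ |y|\le c_1,\ |\ip{\nu}{y}|\le\rho,\text{ where }y=t\alpha+\theta-\tfrac\alpha2-z\bigr\}
\]
contains no integer point. Theorem \ref{thm:flat} supplies a nonzero integer form $l_0t+\ip{l}{z}$ that varies by at most $\omega_{k+1}$ on it. Up to a constant, this form equals $(l_0+\ip{l}{\alpha})t-\ip{l}{y}$. Hence $l\ne0$ and
\[
\|\lambda\ip{l}{\theta}\|\le C/N,\qquad|l|\le C/\rho,\qquad\dist(l,\R\nu(\theta))\le C.
\]

For a fixed $l$, divide $\Theta'$ into equal subcubes of side $\asymp1/|l|$. The first inequality holds on a proportion at most $C/N$ of each subcube. If the third holds at one point of a subcube, it holds throughout with a larger constant $C'$. The measure of the offsets under consideration is therefore at most
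\[
\frac CN\int_{\Theta'}\#\bigl\{l\in\Z^k:|l|\le C/\rho,\ \dist(l,\R\nu(\theta))\le C'\bigr\}\,d\theta\le\frac C{N\rho}.
\]
Take $\rho$ to be a small multiple of $\eps N^2$. By \eqref{eq:suf},
\begin{equation}\label{eq:late}
\PP(\theta\in\Theta',\ j_\eps>2N)\le\frac C{\eps N^3}\qquad\text{for }C\eps^{-1/3}\le N\le c\,\eps^{-1/2}.
\end{equation}

Apply \eqref{eq:early} with $N=\eps^{-1/3+\eta}$ and \eqref{eq:late} with $N=\eps^{-1/3-\eta}$, for small $\eta>0$ and dyadic $\eps$. The Borel--Cantelli lemma and the monotonicity of $j_\eps$ give $j_\eps=\eps^{-1/3+o(1)}$ almost everywhere off $\cS_1$. Taking for $N$ small and large multiples of $\eps^{-1/3}$ gives the assertion in probability. The assertions about $e_\eps$ follow from \eqref{eq:gap}.
\end{proof}

Stalls are not negligible. They arise when all the switches are so close to coarse nodes that the first refinements offer nothing better.

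\begin{proposition}\label{prop:stall}
For every $r\ge1$, the measure of the symmetric difference of $\cS_r$ and the image of $n_r^{-1}\cL$ in $\T^k$ tends to zero with $h$. In particular
\[
\lim_{h\to0}\PP(\cS_r)=\frac{\vol\cL}{(\lambda r+1)^k}\in\,]0,1[.
\]
For almost every $\theta\in\cS_r$, the gap $e_\eps$ has a positive limit as $\eps\downarrow0$.
\end{proposition}

\begin{proof}
Let $\kappa<1$ and $\theta\in\kappa n_r^{-1}\cL$. For small $h$, Proposition \ref{prop:value}(iii) gives $J_j=V(u^{\tau-h\theta})$ for $j=0,\dots,r$. So $\theta\in\cS_r$.

For the converse, apply Lemma \ref{lem:anti} with $\eta=0$ to a set $\Theta$ of measure close to one. It remains to consider the equalities $J_j=J_{j-1}$ for finitely many $j\ge r$, independent of $h$. Fix such a $j$, and write $n=n_j$ and $n'=n_{j-1}$. The equality implies
\[
|n^{-2}\Phi(n\theta)-(n')^{-2}\Phi(n'\theta)|\le Ch.
\]
As $h\downarrow0$ these sets decrease to the set on which the left-hand side vanishes. At almost every point of the latter, $\Phi(n\theta)=Q_p(n\theta)$ and $\Phi(n'\theta)=Q_{p'}(n'\theta)$, where $n^{-2}Q_p(n\,\cdot)$ and $(n')^{-2}Q_{p'}(n'\cdot)$ are the same polynomial.

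Comparing Hessians gives $A(p)=A(p')$. Comparing critical values then gives $A(p)=\varnothing$, and comparing critical points gives $p/n=p'/n'$. Since $n$ and $n'$ are coprime, $p/n\in\Z^k$. Also $n\theta-p\in\cL$, so $\theta\in\Z^k+n_r^{-1}\cL$, as required. The last assertion follows from $F_\delta(x)\ge c\|x\|^2$.
\end{proof}

For one switch the analysis extends to a limit law. Here $\cL=[-\ell,\ell]$ with $\ell=\min(\frac12,w/H)$, and
\[
\Phi(x)=\tfrac12Hx^2\quad\text{on }\cL,\qquad\Phi(x)=\frac w4-\frac{wH}{H-2w}\bigl(x-\tfrac12\bigr)^2\quad\text{for }\ell<x<1-\ell.
\]
For $x\notin\Z\pm\ell$ the minimizer in \eqref{eq:Phi} is unique, and it is either an integer as in Proposition \ref{prop:value}(iii) or a nondegenerate critical point. So $F_\delta(x)$ is smooth in $(x,\delta)$ near $(x,0)$. Let $\Phi_1(x)=\partial_\delta F_\delta(x)|_{\delta=0}$. For almost every $\theta\in[0,1]$ and all $p\in\Z$, put $z_p=(\lambda\theta+p)/2$ and
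\[
a_p=\frac{4h^2}{|J^*|}\Phi'(z_p),\qquad b_p=\frac{4h^2}{|J^*|}\Bigl(2h\bigl(\Phi_1(z_p)-\Phi_1(-z_p)\bigr)-4\lambda\Phi(z_p)\Bigr).
\]
These numbers depend only on $\theta$ and the parity of $p$. The passage to random lattices below follows the approach of Marklof \cite{Mar00}.

\begin{theorem}\label{thm:law}
Let $k=r=1$, let $h$ be so small that $\PP(\cS_1)<1$, and let $\theta$ be uniform on the complement of $\cS_1$. Let $\Gamma$ be the principal congruence subgroup of level $2\lambda$, and let $\Gamma\mathsf g$ be as in Theorem \ref{thm:horo}. Then $2\lambda\eps^{1/3}j_\eps$ converges in law to the almost surely positive and finite variable
\[
\inf\bigl\{X>0:\ (X,Y)=(q,p)\mathsf g,\ \ q\in2-\lambda+2\lambda\Z,\ \ p\in\Z,\ \ |a_pXY-b_p|<X^3\bigr\}.
\]
\end{theorem}

\begin{proof}
We may restrict $\theta$ to a compact set on which $\lambda\theta\notin\Z$ and $z_0,z_1\notin\Z\pm\ell$. Put $q=n_j+n_{j-1}=2\lambda j+2-\lambda$, and suppose that $\kappa\le\eps^{1/3}q\le K$.

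The function $\Phi$ is even and strictly increasing on $[0,\frac12]$. So the zeros of $\Phi(x)-\Phi(x-\alpha)$ are exactly the $z_p$, and they are simple. By \eqref{eq:Psi}, test $j$ can pass only if $y:=n_j\theta-z_p=(q\theta-p)/2$ is $O(1/q)$ for some $p$. In that case $n_{j-1}\theta\equiv-z_p+y$, while $\delta_j=2h/(q+\lambda)$ and $\delta_{j-1}=2h/(q-\lambda)$. Taylor expansion of \eqref{eq:value} gives
\[
\frac{J_j-J_{j-1}}{|J_{j-1}|}=q^{-3}\bigl(a_pq(q\theta-p)+b_p+O(1/q)\bigr).
\]
With $X=\eps^{1/3}q$ and $Y=\eps^{-1/3}(p-q\theta)$, the test reads $|a_pXY-b_p+o(1)|<X^3$.

The regions $\{\kappa\le X\le K,\ |a_pXY-b_p|<X^3\}$ are bounded, depend continuously on $\theta$, and have boundaries of area zero. The group $\Gamma$ preserves $q$ modulo $2\lambda$ and $p$ modulo $2$. By Theorem \ref{thm:horo} with $s=\eps^{1/3}$, the probability that some test in the given range passes converges to the probability of the corresponding event for $\mathsf g$. Now let $\kappa\downarrow0$ and use the assertion in probability of Theorem \ref{thm:one}. That assertion also shows that the limit is positive and finite.
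\end{proof}

\subsection{Repeated agreement}\label{sec:many}
Let $\cR_r=\{\theta:Z_r(\lambda\theta)\ne\varnothing\}$. This closed set is determined by $H$, $w$ and $\lambda$. Since $\Phi$ is even, $\cR_1=\T^k$.

\begin{theorem}\label{thm:many}
Fix $k$ and $w$. There is a Lebesgue null set of matrices such that the following hold for every regular problem whose Hessian $H$ is outside it, and for every $r\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For almost every $\theta\in\cR_r\setminus\cS_r$,
\[
j_\eps=\eps^{-\frac r{2r+1}+o(1)}\qquad\text{and}\qquad e_\eps=\eps^{\frac{2r}{2r+1}+o(1)}.
\]
\item For every $\theta\notin\cR_r\cup\cS_r$, we have $j_\eps\asymp\eps^{-1/2}$ and $e_\eps=O(\eps)$, with constants depending on $\theta$.
\item If $r\ge k+1$, then $\PP(\cR_r)=0$.
\end{enumerate}
The number $k+1$ is sharp. For every $k$ there is a nonempty open set of pairs $(H,w)$ for which $\PP(\cR_r\setminus\cS_r)>0$ whenever $r\le k$ and $h$ is small.
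\end{theorem}

\begin{remark}
The set $Z_r(\alpha)$ is defined by $r$ equations in $k$ unknowns, which suggests (iii). But all these equations involve the same function $\Phi$, and $\Phi$ has only finitely many parameters. Their independence is the content of the next lemma.
\end{remark}

\begin{lemma}\label{lem:generic}
For every $w$ and almost every $H$, almost every $\alpha$ has the following property. For all $r\ge1$ and $x\in Z_r(\alpha)$, the sets $\cD(x-i\alpha)$, $0\le i\le r$, are pairwise disjoint, and their union is affinely independent.
\end{lemma}

\begin{proof}
For almost every $\alpha$ all nonzero integer multiples of $\alpha$ are separating. Disjointness then follows from Lemma \ref{lem:pieces}(ii).

Use $M=H^{-1}$ as the parameter, and discard the closed null set on which some $K_p$ is singular. Fix $\alpha\in\R^k$ and a finite family $(i_s,p_s)_{s\in I}$ in $\Z\times\frac12\Z^k$, with $|I|\ge2$. Consider
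\[
\Pi(M,x,t)=\bigl(Q_{p_s}(x-i_s\alpha)-t\bigr)_{s\in I},\qquad g_s=\nabla Q_{p_s}(x-i_s\alpha).
\]
Let $\mathcal O$ be the open set on which the $g_s$ are distinct and every proper subfamily of them is affinely independent. We claim that $\Pi$ is a submersion on $\mathcal O$.

The derivative of $\Pi_s$ in a direction $\dot M$ is $-\frac12\ip{\dot Mg_s}{g_s}$. A nonzero vector $\mu$ annihilating the range of $d\Pi$ would thus satisfy
\[
\sum_s\mu_s=0,\qquad\sum_s\mu_sg_s=0,\qquad\sum_s\mu_sg_sg_s^\top=0.
\]
Every $\mu_s$ is nonzero, by the definition of $\mathcal O$. The three identities show that $(\mu_s\varphi(g_s))_s$ is again an affine relation among the $g_s$, for every affine function $\varphi$. Choose $\varphi$ to vanish at one of the $g_s$ but not at all of them. This yields a nontrivial relation in a proper subfamily, a contradiction which proves the claim.

By the parametric form of Sard's theorem, for almost every $M$ the origin is a regular value of $\Pi(M,\cdot,\cdot)$ on $\mathcal O$. This means that the whole family $(g_s)$ is affinely independent at each zero in $\mathcal O$. By Lemma \ref{lem:pieces}(i), a minimal affinely dependent subset of $\bigcup_i\cD(x-i\alpha)$ with $x\in Z_r(\alpha)$ would provide a zero in $\mathcal O$ at which it is dependent. There are countably many families $(i_s,p_s)$, and the exceptional set of pairs $(M,\alpha)$ for each is semialgebraic. Fubini's theorem completes the proof.
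\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Take $H$ as in Lemma \ref{lem:generic}, and call $\theta$ \emph{good} if $\lambda\theta$ has the property stated there. An affinely independent subset of $\R^k$ has at most $k+1$ elements. This proves (iii).

If $\theta\notin\cR_r$, compactness and \eqref{eq:Psi} give $\max_i|\Psi_{j,i}|\ge c$ for large $j$. Off $\cS_r$, \eqref{eq:nec} then gives $j_\eps\ge c\,\eps^{-1/2}$ for small $\eps$. The rest of (ii) follows from $0\le J_j-J^*\le Cj^{-2}$.

In (i) we may assume $2\le r\le k$, by Theorem \ref{thm:one} and (iii).

\emph{Step 1: local coordinates.} Let $\theta_0$ be good, $\alpha_0=\lambda\theta_0$, and $x_0\in Z_r(\alpha_0)$. By Lemma \ref{lem:generic}, for each $s=1,\dots,r$ there is an affine function equal to $-1$ on $\cD(x_0-s\alpha_0)$ and to $0$ on the other $r$ sets. Its gradient $v_s$ satisfies
\[
\ip{g-g'}{v_s}=\begin{cases}1&\text{if }i=s,\\0&\text{if }i\ne s,\end{cases}\qquad g\in\cD(x_0),\quad g'\in\cD(x_0-i\alpha_0),\quad1\le i\le r.
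\]
Replace the $v_s$ by sufficiently close rational vectors. By Proposition \ref{prop:value}(ii), there is a product $\mathcal U$ of two small balls about $x_0$ and $\alpha_0$ with the following two properties.
\begin{itemize}[leftmargin=*]
\item For large $j$ and almost every $\theta$ with $(n_j\theta,\lambda\theta)\in\mathcal U$, the matrix $(n_j^{-1}\partial_{v_s}\Psi_{j,i})_{i,s}$ is within $\frac12$ of the identity in operator norm.
\item The same bound holds almost everywhere on $\mathcal U$ for the derivatives of $x\mapsto\Phi(x)-\Phi(x-i\alpha)$ along the $v_s$.
\end{itemize}

\emph{Step 2: no early termination.} The set $\{\theta:(n_j\theta,\lambda\theta)\in\mathcal U\}$ consists of $O(n_j^k)$ convex pieces of diameter $O(1/n_j)$. On each slice of a piece parallel to the span of the $v_s$, the map $(\Psi_{j,i})_i$ expands distances by a factor at least $cn_j$. By Fubini's theorem, the part of a piece on which $\max_i|\Psi_{j,i}|\le\eta$ has measure at most $C\eta^rn_j^{-k}$.

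Let $\Theta$ be a compact set of good offsets. Finitely many sets $\mathcal U$ cover the compact set $\{(x,\lambda\theta):\theta\in\Theta,\ x\in Z_r(\lambda\theta)\}$. If $\theta\in\Theta$ and $(n_j\theta,\lambda\theta)$ lies in none of them, then $\max_i|\Psi_{j,i}|\ge c$ for large $j$. Summing over $j$ and using \eqref{eq:nec}, we find $j_0$ such that
\[
\PP(\theta\in\Theta,\ j_0\le j_\eps\le N)\le C\eps^rN^{2r+1}.
\]
As before, the Borel--Cantelli lemma gives $j_\eps\ge\eps^{-r/(2r+1)+o(1)}$ almost everywhere off $\cS_r$.

\emph{Step 3: no late termination.} Return to a good $\theta_0\in\cR_r$. Since the $v_s$ are rational, a change of coordinates in $\mathrm{GL}_k(\Z)$ takes their span to $\R^r\times\{0\}$. Such a change preserves $\PP$ and commutes with $\theta\mapsto n\theta$. Write $x=(x',x'')$ and $\theta=(\theta',\theta'')$ accordingly; the second components are absent if $r=k$. By Step 1 and the contraction principle, there is a Lipschitz map $\phi$ with
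\[
(\phi(x'',\theta),x'')\in Z_r(\lambda\theta)
\]
for all $\theta$ near $\theta_0$ and all $x''$ in a ball $U''$ about $x_0''$.

Fix $\theta''$ such that $(n_j\theta'')_j$ is equidistributed; almost every $\theta''$ qualifies. For large $N$, the set $\mathcal N$ of those $n_j\in[N,2N]$ with $n_j\theta''\in U''$ has at least $cN$ elements. Let $\rho=N^{\eta-1/r}$ with $\eta>0$ small. Cover a fixed small neighborhood of $\theta_0'$ by nonoverlapping cubes of side $\rho$. On each cube apply Lemma \ref{lem:moving}, with $\gamma_n$ the value of $\phi(n\theta'',\theta)$ at its center. Outside a set of $\theta'$ of measure $O(N^{-\eta})$, some $n_j\in[N,2N]$ satisfies $\dist(n_j\theta,Z_r(\lambda\theta))\le C\rho$.

By the Borel--Cantelli lemma and Fubini's theorem, this holds for almost every $\theta$ near $\theta_0$ and all large dyadic $N$. Then \eqref{eq:suf} gives $j_\eps\le C\eps^{-1/(2+1/r-\eta)}$ for small $\eps$. Countably many such neighborhoods cover the good points of $\cR_r$, and $\eta$ is arbitrary. Together with Step 2 and \eqref{eq:gap}, this proves (i).

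\emph{Step 4: sharpness.} Let $\mathsf e_0,\dots,\mathsf e_k$ be the standard basis of $\R^{k+1}$. Identify $\Z^k$ with the lattice $\mathsf A$ generated by the vectors $\mathsf e_a-\mathsf e_{a-1}$, let $H$ be their Gram matrix, and take $w_a>1$. Then $H_{aa}<2w_a$, so the objective in \eqref{eq:Phi} is strictly concave in each $y_a$ between consecutive integers. Its minimizers are lattice points, and $\Phi$ is half the squared distance to the lattice in the metric $H$. This description persists for nearby $(H,w)$.

Let $\mathsf S$ be the cyclic shift $\mathsf e_a\mapsto\mathsf e_{a+1}$, and put
\[
x=\sum_{a=0}^k\frac{a-k/2}{k+1}\,\mathsf e_a,\qquad\alpha=x-\mathsf Sx=\frac1{k+1}\sum_{a=0}^k\mathsf e_a-\mathsf e_0.
\]
Since $\mathsf S\alpha\equiv\alpha$ modulo $\mathsf A$, we have $x-i\alpha\equiv\mathsf S^ix$. All the $\mathsf S^ix$ have the same norm. Their coordinates lie in $]-\frac12,\frac12[$, so their unique nearest lattice point is $0$. Thus $x\in Z_k(\alpha)$. The gradients of the $k$ equations $\Phi(x-i\alpha)=\Phi(x-(i+1)\alpha)$ are the vectors $\mathsf S^i\alpha$, $0\le i<k$, which are linearly independent. By the implicit function theorem, $Z_k$ remains nonempty under small changes of $(H,w,\alpha)$. So $\cR_k$, and hence $\cR_r$ for $r\le k$, contains a neighborhood of $\alpha/\lambda$.

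It remains to exclude stalls. If $\alpha/\lambda$ belonged to $\mathsf A+n_r^{-1}\cL$, then $\alpha$ would be congruent to an interior point $z$ of the Voronoi cell, because $\lambda<n_r$. The point $\mathsf Sz$ is congruent to $z$ and has the same norm, so $\mathsf Sz=z$ and hence $z=0$. This is impossible since $\alpha\notin\mathsf A$. The Voronoi cell depends continuously on $H$, so Proposition \ref{prop:stall} gives $\PP(\cR_r\setminus\cS_r)>0$ for all nearby $(H,w)$ and small $h$. These pairs are realized by Remark \ref{rem:realize}.
\end{proof}

\subsection{Geometric schedules}\label{sec:geom}
Nested grids have monotone costs, and might appear safer than those of \cite{GDC24}. For the test \eqref{eq:test} the opposite is true.

\begin{theorem}\label{thm:geom}
Consider any regular problem \eqref{eq:ocp}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $n_j=2n_{j-1}$, then $\PP(\cS_r)=1$ for every $r$, and $\lim_{\eps\downarrow0}e_\eps>0$ almost surely.
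\item If $n_j=2n_{j-1}+1$ and $r=1$, then $\PP(\cS_1)\to3^{-k}\vol\cL$ as $h\to0$. For each $h\le h_0$,
\[
\lim_{K\to\infty}\ \limsup_{\eps\downarrow0}\ \PP(\theta\notin\cS_1,\ e_\eps>K\eps)=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The doubling map of $\T^k$ is ergodic. So for almost every $\theta$, the point $2^j\theta$ has a representative $x\in2^{-r-1}\cL$ for infinitely many $j$. For a large such $j$, Proposition \ref{prop:value}(iii) gives $J_j=\dots=J_{j+r}=V(u^{\tau-\delta_jx})$. The limit of the gap is almost surely positive by Proposition \ref{prop:value}(i).

(ii) Define $\Psi_{j,1}$ by the first line of \eqref{eq:Psi}. Translate $\theta$ by the points of $n_{j-1}^{-1}\Z^k/\Z^k$. This leaves $n_{j-1}\theta$ unchanged. Since $n_j$ and $n_{j-1}$ are coprime, it moves $n_j\theta$ through an entire grid of spacing $1/n_{j-1}$. Hence, uniformly in $h$,
\[
\PP(|\Psi_{j,1}|\le\eta)\le\sup_{t\in\R}\PP\bigl(|\Phi-t|\le\eta+C/n_j\bigr)\le C(\eta+1/n_j)^{1/2}.
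\]
The last inequality holds because $\Phi$ consists of finitely many quadratic pieces with nonzero Hessians.

The case $\eta=0$ is summable over $j$. It can replace Lemma \ref{lem:anti} in the proof of Proposition \ref{prop:stall}, which gives the first assertion. If test $j$ passes, then $|\Psi_{j,1}|\le C\eps n_j^2$. Summing geometric series, we get
\[
\PP(j_\eps\ge j_0,\ \eps n_{j_\eps}^2\le\kappa)\le C\bigl(\sq\kappa+2^{-j_0/2}\bigr)
\]
for all $j_0\ge1$ and $\kappa>0$. Since $j_\eps\to\infty$ off $\cS_1$ and $e_\eps\le Cn_{j_\eps}^{-2}$, the second assertion follows.
\end{proof}

\subsection{An illustration}
Minimize $1+\int_0^1(t-\tau)u(t)\,dt$ subject to $|u|\le1$, where $0<\tau<1$. Here $k=1$, $w=1$ and $H=2$. An optimal discrete control switches at a node nearest to $\tau$, so
\[
J_j-J^*=h^2\|n_j\theta\|^2/n_j^2.
\]
Take $\lambda=4$, the value used in \cite{GDC24}. If $\|\theta\|\le\frac1{10}$, the first refinement provides no closer node, and the loop stops at $j=1$ for every tolerance. This happens for one fifth of all offsets.

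The offset $\theta=\frac{19}{90}$ exhibits the other mechanism. It is equidistant from $\frac15$ and $\frac29$, so $J_1=J_2$ although the two controls differ. Nearby offsets pass the second test when their distance from $\frac{19}{90}$ is of order $\eps$. For almost every offset with $\|\theta\|>\frac1{10}$, it is a near miss of this kind that ends the loop as $\eps\downarrow0$, and Theorem \ref{thm:law} describes when it occurs.

\section{Discussion and concluding remarks}\label{sec:discussion}

Under the linear schedule, a single agreement of costs almost never yields accuracy of order $\eps$. For generic problems this is repaired, stalls apart, by demanding one more agreement than there are switches. A localization step already estimates the number of switches, so the repair needs no new information. It also lowers the limiting probability of a stall to at most $(\lambda(k+1)+1)^{-k}$. The schedule $n\mapsto2n+1$ is an alternative that needs only $O(\log(1/\eps))$ iterations.

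The results are asymptotic in $\eps$, and they concern exact integration and exact solution of the discrete programs. A low order integrator would add its own terms to \eqref{eq:value}. Singular arcs and active state or terminal constraints are not covered. For $k\ge2$ we have determined the order of the stopping index, but we have not proved that it has a limit law.

\end{document}
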